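# Seeding k Bregman Bubbles: A Fixed-Parameter Approximation Scheme and a Dichotomy for Separable Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman Bubble Clustering selects $s$ of $n$ points in $\mathbb R^d$ and groups them around $k$ centers at minimum average divergence. For $k=1$ and divergences of bounded curvature, trying each data point as the center gives a constant-factor approximation in about $n^2$ steps. Gupta and Ghosh asked for a comparable seeding method when $k>1$.

We give one for *regular* divergences: those of bounded curvature, and those of bounded asymmetry that are separable or defined on all of $\mathbb R^d$. It is deterministic, keeps exactly $s$ points, and runs in time $2^{\mathrm{poly}(k/\varepsilon)}n^{2+o(1)}d$ however many points are discarded. Its cost is within $1+\varepsilon$ of the best choice of $k$ data points. For unrestricted centers it yields a $(1+\varepsilon)$-approximation in which the exponent of $n$ does not depend on $k$.

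For separable divergences the condition is exact. If the asymmetry is unbounded and FPT $\ne$ W[2], no algorithm that selects $k$ data points from the divergence matrix in time $f(k)n^{O(1)}$ has a ratio depending only on $k$. For the Kullback–Leibler divergence the same holds with unrestricted centers, assuming FPT $\ne$ W[1].

## 1 Introduction

In many data sets a few tight groups lie in a much larger unstructured background. Bregman Bubble Clustering (BBC) [GG06] looks for such groups by keeping only $s$ points and assigning them to $k$ centers. Its local search is fast, but a small bubble cannot travel far, so the outcome depends on the seeds.

For a single bubble, Gupta and Ghosh use Hypersphere One Class Clustering (HOCC), which tries every data point as the center. If the Hessian of the generator lies between $lI$ and $uI$, HOCC is within $1+u/l$ of optimal. For $k$ bubbles the same idea needs $\binom nk$ trials. Section 10.3 of [GG06] asks for a fast algorithm of this type, one that is meaningful for all Bregman divergences. It proposes a heuristic, DGRADE, without a guarantee.

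Two obstacles stand in the way. When $s\ll n$, a random sample consists almost entirely of background. Also, bubbles chosen one at a time can compete for the same points, and replacing even one lost point may be arbitrarily expensive.

We overcome both obstacles, and we determine the separable divergences for which this is possible.

### 1.1 Contributions

1. **A seeding algorithm.** Suppose an $n\times m$ matrix of costs between points and candidate centers obeys a weak triangle inequality and has bounded *margin dimension*. We find a $(1+\varepsilon)$-optimal set of $k$ columns in time $f(k,\varepsilon)(nm)^{1+o(1)}$, for any $s$ (Theorem 4.3).

2. **The HOCC guarantee for every $k$.** For regular Bregman divergences of asymmetry at most $K$, we obtain ratio $1+K+\varepsilon$ in time $f(k,\varepsilon)n^{2+o(1)}d$. We also obtain ratio $1+\varepsilon$ with an exponent of $n$ that depends only on $K$ and $\varepsilon$ (Theorem 5.4). For Euclidean $k$-means with any number of outliers, the ratio is $1+1/t+\varepsilon$ in time $f(k,\varepsilon)n^{t+1+o(1)}d$.

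3. **A dichotomy.** For a separable divergence, assuming FPT $\neq$ W[2], the problem of choosing $k$ data points has a fixed-parameter approximation scheme exactly when the asymmetry is bounded. Otherwise it has no fixed-parameter constant-factor approximation (Theorem 6.1).

4. **Kullback–Leibler divergence.** Even with unrestricted centers, no ratio depending only on $k$ is achievable in fixed-parameter time, unless FPT = W[1] (Theorem 6.3).

5. **Necessity of margin dimension.** Among suitably closed families of matrices with a weak triangle inequality, bounded margin dimension is also necessary for a scheme, unless FPT = W[1] (Theorem 6.4).

**Notation.** Calligraphic letters denote sets, and repeated data points count as distinct. We write $D(\mathcal H,c)=\sum_{x\in\mathcal H}D(x,c)$ and $D(x,\mathcal S)=\min_{c\in\mathcal S}D(x,c)$. Upper bounds count arithmetic operations, with $O(d)$ per divergence evaluation. Lower bounds are in the Turing model, with computable $f$.

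## 2 Background

### 2.1 Bregman divergences

Let $\phi$ be differentiable and strictly convex on an open convex set $\Omega\subseteq\mathbb R^d$. Its divergence is $D(x,y)=\phi(x)-\phi(y)-\langle x-y,\nabla\phi(y)\rangle$. We use two standard identities [BMDG05]. In the second, $X$ is a finitely supported random point with mean $\mu$.

$$D(x,z)=D(x,y)+D(y,z)+\langle x-y,\nabla\phi(y)-\nabla\phi(z)\rangle, \tag{1}$$

$$E\,D(X,c)=E\,D(X,\mu)+D(\mu,c). \tag{2}$$

The *asymmetry* of $D$ is $\sup_{x\ne y}D(x,y)/D(y,x)$. The divergence is *separable* if $\phi(x)=\sum_i\phi_0(x_i)$ for a scalar generator $\phi_0$ on an open interval.

### 2.2 Clustering all the data, or one part of it

When $s=n$, sampling gives approximation schemes whose exponent is independent of $k$. This holds for $k$-means [KSS10] and for divergences comparable to a Mahalanobis distance [ABS10]. Abbasi et al. [ABB+23] obtain such schemes for monotone norm objectives in metrics of bounded scatter dimension. The sum of the $s$ smallest costs is not a norm.

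For $k=1$ and arbitrary $s$, Shenmaier [She12] gives a Euclidean approximation scheme.

### 2.3 Clustering with outliers

The Euclidean BBC objective is trimmed $k$-means [CGM97]. Statistical properties of the Bregman version are studied in [BFL21]. Polynomial-time algorithms that respect both $k$ and $s$ achieve constant factors, such as about $53$ [KLS18] and $9+\varepsilon$ [arX26].

The known approximation schemes make a concession. Some open extra centers [FKRS19] or discard extra points [CFS21], in low-dimensional or otherwise structured metrics. Others take time exponential in the number $n-s$ of outliers [AISX22, JK23]. In unbounded dimension, with $k$ and $s$ exact, we know of no published scheme that avoids both this dependence and a factor $n^{\Omega(k)}$.

Our branching strategy borrows an idea from the scheme of Badanidiyuru, Kleinberg and Lee [BKL12] for maximum coverage in bounded VC dimension: either a greedy choice is good, or it reveals something about the optimum. A coverage scheme may lose a fraction of the points. Most of our work goes into losing none.

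## 3 Bubbles over a Cost Matrix

### 3.1 Problem Definition

Let $\mathcal X$ be a set of $n$ points. For a set $\mathcal S$ of centers, let $\mathrm{cost}_s(\mathcal S)$ be the sum of the $s$ smallest values $D(x,\mathcal S)$ over $x\in\mathcal X$. The average cost $Q_b$ of [GG06] is $\mathrm{cost}_s/s$.

**Problem 1 (seeding).** Given the matrix $D(x,c)$, for $x\in\mathcal X$ and $c$ in a set $\mathcal C$ of $m$ candidates, minimize $\mathrm{cost}_s(\mathcal S)$ over $\mathcal S\subseteq\mathcal C$ with $1\le|\mathcal S|\le k$.

**Problem 2 (BBC).** For a Bregman divergence, minimize $\mathrm{cost}_s(\mathcal S)$ over $\mathcal S\subset\Omega$ with $1\le|\mathcal S|\le k$.

HOCC solves Problem 1 with $k=1$ and $\mathcal C=\mathcal X$.

### 3.2 Two conditions

A matrix has *modulus* $Y:(0,1]\to[1,\infty)$ if it extends to a nonnegative function on $(\mathcal X\cup\mathcal C)^2$ such that, for all $x,y,z$ and $\eta\in(0,1]$,

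$$\begin{aligned}D(x,z)&\le(1+\eta)D(y,z)+Y(\eta)\min\{D(x,y),D(y,x)\},\\ D(z,x)&\le(1+\eta)D(z,y)+Y(\eta)\min\{D(x,y),D(y,x)\}.\end{aligned} \tag{3}$$

A metric has modulus $1$, and a squared metric has modulus $1+1/\eta$. Put $\Gamma=4+3Y(1)$. By (3), $D(y,c)\le2D(c',c)+Y(1)D(y,c')$ and $D(c',c)\le2D(x,c)+Y(1)D(x,c')$. Hence

$$D(y,c)\le\Gamma\max\{D(y,c'),\,D(x,c'),\,D(x,c)\}. \tag{4}$$

Rows $x_1,\dots,x_p$ are *$\gamma$-shattered* if there is a $\tau>0$ such that, for every $I\subseteq\{1,\dots,p\}$, some column $c$ satisfies

$$D(x_i,c)\le\tau\quad(i\in I),\qquad D(x_i,c)\ge(1+\gamma)\tau\quad(i\notin I).$$

The matrix has *margin dimension at most $\Delta$* if, for every $\gamma\in(0,1]$, each $\gamma$-shattered set has at most $\Delta(\gamma)$ rows.

Through Section 4, the matrix has modulus $Y$ and margin dimension at most $\Delta$, and the algorithm knows both functions. The *polynomial case* is that in which $Y(\eta)$ and $\Delta(\gamma)$ are bounded by polynomials in $1/\eta$ and $1/\gamma$.

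### 3.3 Twin centers

Fix a budget $U>0$. Candidates $c,c'$ are *$\delta$-twins on* $\mathcal Z\subseteq\mathcal X$ if

$$\sum_{x\in\mathcal Z:\ D(x,c)\le2U}\big(D(x,c')-(1+\delta)D(x,c)\big)_+\le\delta U,$$

and the same holds with $c$ and $c'$ exchanged. This can be tested in $O(n)$ time. For twins,

$$\mathcal H\subseteq\mathcal Z,\quad D(\mathcal H,c)\le2U\quad\Longrightarrow\quad D(\mathcal H,c')\le D(\mathcal H,c)+3\delta U. \tag{5}$$

Call $\mathcal Z$ *cheap* if some $k$ or fewer candidates serve all of it at total cost at most $2U$. A cheap set distinguishes only a few kinds of center.

**Lemma 3.1.** *There is a function $A$, determined by $Y$ and $\Delta$, with the following property. For $\delta\in(0,1]$ and every cheap $\mathcal Z$, the candidates split into at most*

$$\Lambda(\delta)=\big(A(\delta/k)\log_2 2n\big)^k$$

*classes of pairwise $\delta$-twins on $\mathcal Z$. In the polynomial case, $A(\delta)=2^{\mathrm{poly}(1/\delta)}$.*

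The proof is in Appendix A.

## 4 The Seeding Algorithm

### 4.1 Motivation

We build a short list of candidates that contains a good substitute for each center of each solution of cost at most $U$.

To imitate an unknown center, we keep a set $\mathcal P$ of processed points and a pool of candidates that behave like that center on $\mathcal P$. Outside $\mathcal P$, we take the largest bubble available at a guessed cost. This uses the duality between cost and size emphasized in [GG06]: the cost need only be guessed roughly, while maximizing the size loses no points.

The new bubble may overlap the other clusters, so we add a small reserve of nearby points. If the reserve does not cover the overlap, we can move a substantial part of the unknown solution into $\mathcal P$. That can happen only a bounded number of times.

### 4.2 Building the list

Let $1/\delta$ be a positive integer, and set $T=2k+\lceil4\Gamma^3/\delta\rceil$ and $\delta'=\delta/(6T)$.

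**Algorithm 1: Seeds**

**Input:** the matrix, $k$, $U$, $\delta$.
**Output:** a list $\mathcal L\subseteq\mathcal C$.

For each $\lambda\in\{2^{-i}U:0\le i\le\lceil\log_2n\rceil\}$, set

$$h=\lfloor\delta U/(\Gamma\lambda)\rfloor,\qquad b=\lambda/(2\Gamma^2).$$

Start with $\mathcal P=\emptyset$ and with all of $\mathcal C$ as the pool. Perform $T$ rounds of the following steps, exploring every branch.

1. *Budget.* Branch on $q\in\{0,\delta U,2\delta U,\dots,U\}$.

2. *Bubble.* Choose $c$ in the pool and $\mathcal B\subseteq\{x\notin\mathcal P:D(x,c)\le\lambda\}$ with $D(\mathcal B,c)\le q$, so that $|\mathcal B|$ is as large as possible. Add $c$ to $\mathcal L$.

3. *Reserve.* Let $\mathcal E$ consist of $h$ points $x\notin\mathcal P\cup\mathcal B$ with $D(x,c)\le\Gamma\lambda$, or of all such points if there are fewer. Put $\mathcal Z=\mathcal B\cup\mathcal E$.

4. *Anchors.* For $a\in\mathcal C$, let $\mathcal N(a)=\{x\in\mathcal Z:D(x,a)\le b<D(x,c)\}$. Call $a$ *heavy* if $|\mathcal N(a)|\ge(h+1)/(2k)$. Greedily select a maximal family of heavy candidates with disjoint sets $\mathcal N(a)$. These candidates and $c$ are the anchors.

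5. *Piece.* Branch on a set to add to $\mathcal P$. It is either $\mathcal Z$, or $\{x\notin\mathcal P:D(x,a)\le\Gamma b\}$ for an anchor $a$.

6. *Class.* Scan the pool. Attach each candidate to an existing representative that is its $\delta'$-twin on the piece, or make it a new representative if there is none. Abandon the branch if more than $\Lambda(\delta')$ representatives arise. Otherwise, branch on a representative and make its group the new pool.

**Proposition 4.1.** *The list has size at most $F(k,\delta)n^{o(1)}$ and is computed in time $F(k,\delta)\,n^{1+o(1)}m$. In the polynomial case, $F=2^{\mathrm{poly}(k/\delta)}$. The size bound also holds for $|\mathcal L|^k$.*

*Proof.* We have $D(\mathcal Z,c)\le q+h\Gamma\lambda\le2U$, so at most $2U/b$ points of $\mathcal Z$ have $D(x,c)>b$. Since $h+1>\delta U/(\Gamma\lambda)$, there are at most $1+8k\Gamma^3/\delta$ anchors. A round therefore has at most

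$$(1+1/\delta)(2+8k\Gamma^3/\delta)\,\Lambda(\delta')$$

branches.

Step 2 is done by sorting each column. Step 4 takes $O(nm)$ time, and Step 6 takes $O(nm\Lambda(\delta'))$ time per piece. The depth is $T$. Every factor of the form $(\log_2 2n)^g$, with $g$ depending on $k$ and $\delta$, is at most $2^{g^2}2^{(\log_2\log_2 2n)^2}=2^{g^2}n^{o(1)}$. □

### 4.3 Replacing one center

**Proposition 4.2.** *Let $|\mathcal S|\le k$, $\mathrm{cost}_s(\mathcal S)\le U$ and $c^*\in\mathcal S$. Then some $c\in\mathcal L$ satisfies*

$$\mathrm{cost}_s\big((\mathcal S\setminus\{c^*\})\cup\{c\}\big)\le\mathrm{cost}_s(\mathcal S)+3\delta U.$$

*Proof.* Let $\mathcal G$ be the $s$ points nearest to $\mathcal S$, and let $\mathcal G_i\subseteq\mathcal G$ be those assigned to $c_i\in\mathcal S$. Write $\mathcal G^*$ for the cluster of $c^*$ and $\mathcal O=\mathcal G\setminus\mathcal G^*$.

Let $\lambda$ be the smallest grid value that is at least $\max_{x\in\mathcal G}D(x,\mathcal S)$. Then

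$$\sum_{x\in\mathcal X:\ D(x,\mathcal S)\le\lambda/2}D(x,\mathcal S)\le U. \tag{6}$$

Indeed, if $\lambda$ is the least grid value, then $\lambda\le U/n$. Otherwise $\lambda/2$ is below the maximum, so every point in the sum belongs to $\mathcal G$.

Define the *core* of $c_i$ to be $\mathcal K_i=\{x\in\mathcal X:D(x,c_i)\le b\}$.

We follow one branch for this $\lambda$. In Step 1 we take the least $q\ge D(\mathcal G^*\setminus\mathcal P,c^*)$. In Step 6 we take the group containing $c^*$. Each piece that we choose will be cheap. No two representatives are twins, so by Lemma 3.1 the branch is never abandoned.

Since $c^*$ stays in the pool, the pair $(c^*,\mathcal G^*\setminus\mathcal P)$ is feasible in Step 2. Thus in every round

$$|\mathcal B|\ge|\mathcal G^*\setminus\mathcal P|,\qquad D(\mathcal Z,c)\le D(\mathcal G^*\setminus\mathcal P,c^*)+2\delta U. \tag{7}$$

Call the round *successful* if $|\mathcal Z\cap\mathcal O|\le|\mathcal E|$.

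*A successful round gives the substitute.* Serve $\mathcal O$ as before, and serve $\mathcal G^*\cap\mathcal P$ and $\mathcal Z\setminus\mathcal O$ from $c$. These three sets are disjoint. Since $|\mathcal Z\setminus\mathcal O|\ge|\mathcal B|$, they contain at least $s$ points by (7).

The set $\mathcal P$ is a disjoint union of fewer than $T$ pieces. On each piece, $c$ and $c^*$ are twins of a common representative. Applying (5) twice per piece gives

$$D(\mathcal G^*\cap\mathcal P,c)\le D(\mathcal G^*\cap\mathcal P,c^*)+6T\delta'U.$$

The second application is allowed because $U+3\delta'U\le2U$. Together with (7), the total cost rises by at most $3\delta U$.

*An unsuccessful round makes progress.* Suppose $|\mathcal Z\cap\mathcal O|>|\mathcal E|$. Note that $\mathcal Z$ is cheap, since $D(\mathcal Z,c)\le2U$. There are three cases.

**Case A: $|\mathcal E|<h$.** Some $x\in\mathcal B$ lies in a cluster $\mathcal G_i\subseteq\mathcal O$. By (4), every $y\in\mathcal G_i$ has $D(y,c)\le\Gamma\lambda$. The reserve took every available point of this kind, so $\mathcal G_i\subseteq\mathcal P\cup\mathcal Z$.

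Choose the piece $\mathcal Z$. As $x\notin\mathcal P$, the cluster $\mathcal G_i$ becomes fully processed for the first time. This case occurs at most $k-1$ times.

**Case B: $|\mathcal E|=h$, and $|\mathcal Z\cap\mathcal K_i|\ge(h+1)/(2k)$ for some $i$.** We claim that there are an anchor $a$ and a point $x\in\mathcal K_i$ with $D(x,a)\le b$. If some $x\in\mathcal Z\cap\mathcal K_i$ has $D(x,c)\le b$, take $a=c$. Otherwise $\mathcal N(c_i)=\mathcal Z\cap\mathcal K_i$, so $c_i$ is heavy. By maximality, $\mathcal N(c_i)$ meets $\mathcal N(a)$ for a selected $a$, which proves the claim.

Choose the piece defined by $a$. By (4), every $y\in\mathcal K_i$ has $D(y,a)\le\Gamma b$, so $\mathcal K_i$ becomes fully processed. It was not fully processed before, because it meets $\mathcal Z$. By (4) again, every $y$ in the piece has $D(y,c_i)\le\Gamma^2b=\lambda/2$, so the piece is cheap by (6). This case occurs at most $k$ times.

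**Case C: neither of the above.** Now $|\mathcal Z\cap\mathcal O|\ge h+1$, and fewer than $(h+1)/2$ points of $\mathcal Z$ lie in cores. The other points of $\mathcal Z\cap\mathcal O$ contribute more than

$$\frac{h+1}{2}\,b>\frac{\delta U}{4\Gamma^3}$$

to $\mathrm{cost}_s(\mathcal S)$. Choose the piece $\mathcal Z$. Pieces are disjoint, so this case occurs fewer than $4\Gamma^3/\delta$ times.

Fewer than $T$ rounds can be unsuccessful, so one of the first $T$ rounds succeeds. □

### 4.4 The approximation scheme

**Theorem 4.3.** *Let $\varepsilon\in(0,1]$. For matrices of modulus $Y$ and margin dimension at most $\Delta$, Problem 1 has a deterministic $(1+\varepsilon)$-approximation in time $f(k,\varepsilon)(nm)^{1+o(1)}$, for every $s$. The function $f$ depends only on $Y$ and $\Delta$, and is $2^{\mathrm{poly}(k/\varepsilon)}$ in the polynomial case.*

*Proof.* Set $\delta=1/\lceil12k/\varepsilon\rceil$. For a given $U$, run Algorithm 1 and return the best subset of $\mathcal L$ of size at most $k$.

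Suppose $U\ge2\,\mathrm{OPT}$. Replace the optimal centers one at a time using Proposition 4.2. Each intermediate cost is at most $\mathrm{OPT}+\varepsilon U/4\le U$, so the proposition continues to apply. The returned cost is thus at most $\mathrm{OPT}+\varepsilon U/4$. When $\mathrm{OPT}>0$, it suffices to try some $U\in[2\,\mathrm{OPT},4\,\mathrm{OPT}]$.

Let $a_1<\dots<a_M$ be the distinct positive entries of the matrix. If there are none, the problem is trivial. Call an index $i$ *accepted* if the run with $U=2na_i$ returns cost at most $U$. The index $M$ is accepted. Binary search finds an accepted $i$ such that $i=1$ or $i-1$ is not accepted.

Acceptance gives $\mathrm{OPT}\le2na_i$. If $i>1$, then $\mathrm{OPT}>na_{i-1}$, so the optimum uses an entry of size at least $a_i$. Hence either $a_i\le\mathrm{OPT}\le2na_i$, or $i=1$ and $\mathrm{OPT}=0$.

Try $U=2^ja_i$ for $0\le j\le\lceil\log_24n\rceil$ and keep the best result. In the first case, one of these budgets is suitable. In the second, $U=a_1$ returns a cost below $a_1$, which must be zero. There are $O(\log 2nm)$ runs in all, and Proposition 4.1 bounds the time of each. □

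**Note.** A $\gamma$-shattered set in a metric or squared metric gives, after scaling, a $(\gamma/3)$-scattering in the sense of [ABB+23]: pair $x_i$ with the column for $I=\{1,\dots,i-1\}$. Theorem 4.3 therefore covers $k$-median and $k$-means with any number of outliers in every scale-closed class of finite metrics of bounded scatter dimension.

## 5 Application to Bregman Divergences

### 5.1 Regular divergences

Call $D$ *$K$-regular* if at least one of the following holds.

- **(R1)** $lI\preceq\nabla^2\phi\preceq uI$ on $\Omega$, where $l>0$ and $u/l\le K$.
- **(R2)** $\Omega=\mathbb R^d$ and the asymmetry is at most $K$.
- **(R3)** $D$ is separable and the asymmetry is at most $K$.

Condition (R1) is the hypothesis of the HOCC bound, and it also implies asymmetry at most $K$. The other two allow unbounded curvature. For example, they cover $\phi(x)=\sum_i|x_i|^p$ for each $p>1$.

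In this section $D$ is $K$-regular and $\kappa=2K+1$. Constants, including the degrees of polynomials, depend only on $K$.

**Lemma 5.1.** *$D$ has a modulus $Y(\eta)=\mathrm{poly}(1/\eta)$.*

*Proof.* Put $a=D(x,y)$, $b=D(y,z)$ and $w=|\langle x-y,\nabla\phi(z)-\nabla\phi(y)\rangle|$. We may assume $a,b>0$. With $\theta=1/(K+1)$, we first show that

$$w\le C\max(a,b)^{1-\theta}\min(a,b)^{\theta} \tag{8}$$

for a constant $C\ge1$, under (R1), under (R2), and in dimension one. Under (R1) it follows from $w\le2K\sqrt{ab}$.

For the other two cases, let $g(r)=D(y+rv,y)$ and $\omega(r)=\max(r^{1+1/K},r^{1+K})$. For $r>0$,

$$rg'(r)=D(y+rv,y)+D(y,y+rv)\in\big[(1+1/K)g(r),\,(1+K)g(r)\big].$$

Integration gives $g(r)\le\omega(r)g(1)$. By (1), and by this estimate based at $y+v$,

$$D(y-v,y)\le D(y-v,y+v)\le2^{1+K}D(y,y+v)\le C_0D(y+v,y),$$

where $C_0=2^{1+K}K$. We apply this reflection at the shorter of the two lengths involved. For $r$ of either sign with $y+v,\,y+rv\in\Omega$, this gives

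$$D(y+rv,y)\le C_0\,\omega(|r|)\,D(y+v,y). \tag{9}$$

Take $v=x-y$ and $r_0=\omega^{-1}(b/a)$, so that $b/r_0=\max(a,b)^{1-\theta}\min(a,b)^\theta$.

Under (R2), apply (1) to $y\pm r_0v$, $y$ and $z$. For the appropriate sign, $r_0w\le D(y\pm r_0v,y)+b\le(C_0+1)b$. This gives (8).

In dimension one, write $z=y+rv$. Then $|r|w=D(y,z)+D(z,y)\le(1+K)b$. By (9), $b\le KC_0\,\omega(|r|)a$, so $|r|\ge r_0/(KC_0)$. This also gives (8).

Now split according to whether $\min(a,b)\le(\eta/C)^{K+1}\max(a,b)$. With $Y_0=C(C/\eta)^{K+1}$, we get $w\le\eta\max(a,b)+Y_0\min(a,b)$. Hence

$$w\le\eta b+Y_0a\qquad\text{and}\qquad w\le\eta a+Y_0b.$$

These inequalities add over coordinates, so they hold under (R3) as well. Substituting them in (1) gives (3) with $Y=K(1+Y_0)$. □

The connection between bounded asymmetry and triangle-type inequalities is known in Monge–Ampère theory [FM04]. The next lemma plays the role of the Euclidean sampling lemma of [IKI94]. It uses the halving argument familiar from uniformly convex spaces.

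**Lemma 5.2.** *For all $x,y,z$, we have $D(x,z)\le\kappa\,(D(x,y)+D(z,y))$. If $\hat\mu$ is the average of $2^j$ independent copies of $X$, and $\mu=EX$, then*

$$E\,D(\hat\mu,\mu)\le\beta_j\,E\,D(X,\mu),\qquad\beta_j=\Big(1-\frac1{2\kappa}\Big)^j.$$

*Proof.* Let $o=(x+z)/2$. By (1),

$$D(x,z)=D(x,o)+2D(o,z)+D(z,o)\le\kappa\,(D(x,o)+D(z,o)).$$

By (2), $o$ minimizes $D(x,\cdot)+D(z,\cdot)$, which proves the first claim.

Let $X'$ be an independent copy of $X$, and now put $o=(X+X')/2$. Then

$$2D(o,\mu)=D(X,\mu)+D(X',\mu)-D(X,o)-D(X',o)\le D(X,\mu)+D(X',\mu)-\frac{D(X,X')}{\kappa}.$$

By (2), $E\,D(X,X')\ge E\,D(X,\mu)$. This proves the case $j=1$, and iteration gives the rest. □

**Lemma 5.3.** *Every matrix of $D$-values has margin dimension $\mathrm{poly}(1/\gamma)$, independently of $d$.*

*Proof.* Let $j$ be the least integer with $\beta_j<\gamma/(8\kappa Y(\gamma/2))$, and put $t=2^j=\mathrm{poly}(1/\gamma)$. Suppose that $p\ge4t^2$ points are $\gamma$-shattered at level $\tau$, and let $\mu$ be their mean. One column is within $\tau$ of all of them, so their average divergence to $\mu$ is at most $\tau$.

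Draw two independent samples $I,I'$ of $t$ indices each, with replacement, and call their means $\nu,\nu'$. All $2t$ indices are distinct with probability greater than $1/2$. By Lemma 5.2 and Markov's inequality, $D(\nu,\mu)+D(\nu',\mu)\le4\beta_j\tau$ with probability at least $1/2$. Fix samples with both properties. Then $D(\nu,\nu')\le4\kappa\beta_j\tau$.

Let $c,c'$ be the columns that shattering provides for $I,I'$. The function $D(\cdot,c)-D(\cdot,c')$ is affine. It is at most $-\gamma\tau$ on $I$ and at least $\gamma\tau$ on $I'$. Hence

$$2\gamma\tau\le[D(\nu',c)-D(\nu,c)]+[D(\nu,c')-D(\nu',c')].$$

By convexity, $D(\nu,c)\le\tau$ and $D(\nu',c')\le\tau$. So (3) with $\eta=\gamma/2$ bounds the right side by

$$\gamma\tau+8\kappa\beta_jY(\gamma/2)\,\tau<2\gamma\tau,$$

a contradiction. □

### 5.2 Optimality bounds for k bubbles

**Theorem 5.4.** *Let $D$ be $K$-regular and $\varepsilon\in(0,1]$. The following hold deterministically for every $s$, with $f=2^{\mathrm{poly}(k/\varepsilon)}$.*

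1. *Problem 1 with $\mathcal C=\mathcal X$ has a $(1+\varepsilon)$-approximation in time $f\,n^{2+o(1)}d$.*

2. *For each fixed $j\ge0$, Problem 2 has a $(1+K\beta_j+\varepsilon)$-approximation in time $f\,n^{2^j+1+o(1)}d$. In particular, $j=0$ gives ratio $1+K+\varepsilon$, and $j=\lceil2\kappa\ln(K/\varepsilon)\rceil$ gives ratio $1+2\varepsilon$.*

3. *Under (R1), for each fixed $t\ge1$, Problem 2 has a $(1+u/(lt)+\varepsilon)$-approximation in time $f\,n^{t+1+o(1)}d$.*

*Proof.* By Lemmas 5.1 and 5.3, the polynomial case of Theorem 4.3 applies to any candidate set in $\Omega$. This proves part 1.

For the other parts, take as candidates the $n^t$ averages of $t$-tuples of data points, with repetition allowed. Let $X$ be uniform on an optimal cluster, with mean $\mu$, and let $\hat\mu$ average $t$ independent copies of $X$. By (2), moving the center from $\mu$ to $\hat\mu$ adds $D(\mu,\hat\mu)$ to the cluster's average cost.

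For $t=2^j$, Lemma 5.2 gives $E\,D(\mu,\hat\mu)\le K\beta_j\,E\,D(X,\mu)$. Under (R1),

$$E\,D(\mu,\hat\mu)\le\frac u{2t}E\|X-\mu\|^2\le\frac u{lt}E\,D(X,\mu).$$

For each cluster, some candidate is at least as good as this expectation. Apply Theorem 4.3 with accuracy $\varepsilon/(1+K)$. □

**Note.** Running the local search of [GG06] from these seeds can only lower the cost. Pearson distance is squared Euclidean distance restricted to a sphere that contains the data, so part 3 with $t=1$ gives ratio $2+\varepsilon$ for it.

## 6 Limits of Seeding

We use the W[2]-hardness of Set Cover and the W[1]-hardness of Multicolored Clique, both parameterized by solution size [DF13]. Reductions from covering to clustering are standard; see [CGK+19].

### 6.1 A dichotomy for separable divergences

As in HOCC and DGRADE, the input here is the matrix of divergences between data points. It may be given up to a common positive factor, and the dimension is unrestricted.

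**Theorem 6.1.** *Fix a scalar generator $\phi_0$, and consider Problem 1 with $\mathcal C=\mathcal X$.*

1. *If the asymmetry is finite, there is a $(1+\varepsilon)$-approximation in time $2^{\mathrm{poly}(k/\varepsilon)}n^{2+o(1)}$.*

2. *If it is infinite, there is no $\rho(k)$-approximation in time $f(k)n^{O(1)}$, for any computable $\rho$, unless FPT = W[2].*

*Proof.* Part 1 follows from Theorem 4.3 and Lemmas 5.1 and 5.3.

For part 2, the scalar ratio $D(v,u)/D(u,v)$ is continuous on each of the connected sets $\{u<v\}$ and $\{u>v\}$, and unbounded on at least one of them. So it takes every sufficiently large integer value $L$. Fix $u,v$ with ratio $L$.

For a set $\mathcal A$ of coordinates, let $p_{\mathcal A}$ equal $v$ on $\mathcal A$ and $u$ elsewhere. In units of $D(u,v)$,

$$D(p_{\mathcal A},p_{\mathcal A'})=L\,|\mathcal A\setminus\mathcal A'|+|\mathcal A'\setminus\mathcal A|.$$

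This matrix can be written down without knowing $u$ or $v$.

Take a Set Cover instance with $N$ elements and at least $k$ sets. Use one coordinate per element, and add a private coordinate to each set. Create a point for each singleton element and for each enlarged set. Put $s=N+k$ and take $L>\rho(k)N^2$.

A cover by $k$ sets gives cost at most $N^2$. Conversely, in a solution of cost below $L$, the set of each selected point is contained in the set of its center. An enlarged set can then be served only by itself. Selecting $N+k$ points therefore forces $k$ set centers that cover all the elements. □

### 6.2 Kullback–Leibler divergence with unrestricted centers

Theorem 6.1 leaves open whether freely placed centers could help. For the KL divergence they do not. We need a covering gap on a very small universe, obtained with error-correcting codes in the manner of [KLM19].

**Lemma 6.2.** *From an $r$-partite graph on $n_0$ vertices, $r\ge3$, one can construct in polynomial time a family of nonempty subsets of a universe of size $N=O(r^3\log n_0)$ with the following property. Put $k=\binom r2$. If the graph has an $r$-clique, then $k$ sets cover the universe. Otherwise, any $k$ or fewer sets miss at least $N/(4r^3)$ elements.*

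The proof is in Appendix B.

**Theorem 6.3.** *Unless FPT = W[1], BBC on probability vectors under the KL divergence has no $\rho(k)$-approximation in time $f(k)(nd)^{O(1)}$, for any computable $\rho$. Centers are arbitrary probability vectors, and zero entries are allowed with $0\ln0=0$.*

*Proof.* Take the instance of Lemma 6.2. Assume $\rho=\rho(k)$ is a positive integer, and put

$$\gamma=\frac1{4r^3},\qquad R=16\rho N^2,\qquad W=5(R+2)(2N)^{2\rho/\gamma}.$$

Use one coordinate per element and one private coordinate per set. For each element $j$, create the unit vector $e_j$. For each set $\mathcal A$, create $W$ copies of a vector $y_{\mathcal A}$. This vector puts mass $1/2$ on the private coordinate and spreads the rest uniformly over $\mathcal A$. Put $s=kW+N$.

Since $N=O(r^3\log n_0)$, the estimate on powers of logarithms in Proposition 4.1 gives $W\le g(r)\,n_0$ for a computable $g$. The reduction thus runs in fixed-parameter time.

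If there is a clique, a cover supplies $k$ centers $y_{\mathcal A}$ of total cost at most $N\ln2N$.

Now take any solution of cost at most $\rho N\ln2N$, and move each center to its cluster's mean. The *type* of a cluster is a set with the most copies in it. A copy of any other set in that cluster is a *stray*. We claim that the types miss fewer than $\gamma N$ elements. By Lemma 6.2, checking this decides whether a clique exists.

On its private coordinate, a stray has mass $1/2$ and its center has mass at most $1/4$. By Pinsker's inequality it costs at least $1/8$, so there are at most $R$ strays. At least $kW-R$ selected points are therefore copies of their cluster's type. Hence there are $k$ clusters, and each contains at least $W-R\ge W/2$ such copies.

Call a selected point *bad* if it is a stray, or if it is an $e_j$ with $j$ outside its cluster's type. A bad point has mass at least $1/2$ on a coordinate where its center has mass at most $(R+2)/W$. Merging all the other coordinates cannot increase the divergence, so its cost is at least

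$$\frac12\ln\frac W{R+2}-\ln2>\frac\rho\gamma\ln2N.$$

If the types missed $\gamma N$ or more elements, at most $kW+N-\gamma N$ selected points would fail to be bad. There would then be at least $\gamma N$ bad points, and the cost would exceed $\rho N\ln2N$. This proves the claim. □

### 6.3 Margin dimension is necessary

**Theorem 6.4.** *Let $\mathcal F$ be a family of matrices with a common modulus. Suppose it is closed under submatrices, row and column permutations, positive scaling, and entrywise limits. Then one of the following holds.*

1. *$\mathcal F$ has a common finite bound $\Delta$ on its margin dimension, so Theorem 4.3 applies.*

2. *For some $0<\alpha<\alpha'$, $\mathcal F$ contains every matrix with entries in $\{\alpha,\alpha'\}$. On these matrices, given by their patterns, Problem 1 has no $(1+\varepsilon)$-approximation in time $f(k,\varepsilon)(nm)^{O(1)}$ unless FPT = W[1].*

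*Proof.* Suppose that, for some $\gamma$, arbitrarily large sets are $\gamma$-shattered in $\mathcal F$. Scale so that $\tau=1$.

Every 0/1 pattern is then realized in $\mathcal F$, with 1 standing for an entry in $[0,1]$ and 0 for an entry in $[1+\gamma,\Gamma]$. To see this, give each column of the pattern an extra row in which it alone has a 1, and realize the enlarged pattern by shattering. The upper bound $\Gamma$ follows from (4), using that extra row and the column that is near all the shattered rows.

We use the induced Ramsey theorem for bipartite graphs [Die17, §9.3]. For every bipartite graph $H$ and finite number of colors, there is a bipartite graph in which every edge coloring has a monochromatic induced copy of $H$, with the sides preserved.

Color the entries by intervals of length $1/j$. Apply the theorem once to edges and once to non-edges, with $H$ containing all $j\times j$ patterns. We obtain $\alpha_j\in[0,1]$ and $\alpha_j'\in[1+\gamma,\Gamma]$ such that every $j\times j$ matrix with entries in $\{\alpha_j,\alpha_j'\}$ is entrywise within $1/j$ of a member of $\mathcal F$.

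Pass to a convergent subsequence, with limit $(\alpha,\alpha')$. By closure, $\mathcal F$ contains every $\{\alpha,\alpha'\}$-matrix. By (4), $\alpha'\le\Gamma\alpha$, so $\alpha>0$.

Encode the instance of Lemma 6.2 with cost $\alpha$ for membership, cost $\alpha'$ otherwise, and $s=N$. The optimum is $\alpha N$ if there is a clique. Otherwise it is at least $\alpha N+(\alpha'-\alpha)N/(4r^3)$. A scheme run with $\varepsilon<(\alpha'/\alpha-1)/(4r^3)$ distinguishes the two cases. □

## 7 Concluding Remarks

For regular divergences, the HOCC guarantee extends to $k$ bubbles with an arbitrarily small loss. For fixed $k$ and accuracy, the time remains almost quadratic, and no points need be given up. The wish in [GG06] for a seeding method covering every Bregman divergence cannot be met with such a guarantee, under the stated complexity assumptions. Among separable divergences, with data points as centers, bounded asymmetry is the exact boundary.

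Our results have three limitations. The dependence on $k$ and $\varepsilon$ is far too large for direct use. With unrestricted centers we prove hardness for the KL divergence, but not for every divergence of unbounded asymmetry. Finally, our lower bounds treat $k$ as a parameter, so they do not settle whether a single KL bubble can be approximated within a constant factor in polynomial time.

## A Proof of Lemma 3.1

A class of functions *$t$-shatters* a set if there are levels $\ell(x)$ such that, for each subset, some function is at most $\ell(x)$ on the subset and at least $\ell(x)+t$ on the rest. Let $\mathrm{fat}(t)$ be the largest size of such a set.

We use the following theorem [MV03, Theorem 1]. There are absolute constants $C_1,c_1>0$ such that, for functions bounded by $1$, any probability measure and $0<t<1$, every $t$-separated subfamily in $L_2$ has at most $(2/t)^{C_1\mathrm{fat}(c_1t)}$ members. We may take $c_1\le1$.

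First suppose that $D(\mathcal Z,a)\le2U$ for a single candidate $a$. Put

$$d_x=D(x,a),\qquad R_c=D(a,c),\qquad\eta=\delta/10,\qquad M=Y(\eta)/\eta.$$

By (3), we always have

$$D(x,c)\le\Gamma\max(d_x,R_c). \tag{10}$$

If $\min(d_x,R_c)\le\max(d_x,R_c)/M$, then (3), applied in both directions, gives

$$\frac{1-\eta}{1+\eta}\max(d_x,R_c)\le D(x,c)\le(1+2\eta)\max(d_x,R_c). \tag{11}$$

Note that $(1+2\eta)(1+\eta)^2/(1-\eta)\le1+\delta$. We group the candidates by $R_c$.

*Distant candidates: $R_c>3MU$.* By (11), $D(x,c)>2U$ throughout $\mathcal Z$. All these candidates are twins.

*Close candidates: $R_c\le R_0=\delta U/(\Gamma Mn)$.* Take two of them. By (11), a point with $d_x\ge MR_0$ contributes nothing to the sums defining twins. By (10), every other point contributes at most $\delta U/n$. All these candidates are twins as well.

*Other candidates.* Split them into $O(\eta^{-1}\log(\Gamma Mn/\delta))$ groups of the form $R_c\in[R,(1+\eta)R]$. Within a group, (11) shows that only the points of

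$$\mathcal Z_R=\{x\in\mathcal Z:R/M<d_x<2MR\}$$

can contribute. There are at most $2UM/R$ such points, and we may assume there is at least one.

By (10), the functions $g_c=D(\cdot,c)/(2\Gamma MR)$ map $\mathcal Z_R$ into $[0,1]$. Give $\mathcal Z_R$ the uniform measure and put $t=\delta/(8\Gamma M^2)$. If $\|g_c-g_{c'}\|_2\le2t$, then

$$\sum_{x\in\mathcal Z_R}|D(x,c)-D(x,c')|\le\frac{2UM}R\cdot2\Gamma MR\cdot2t=\delta U,$$

so $c$ and $c'$ are twins. A maximal $t$-separated subfamily therefore splits the group into classes of pairwise twins, one per member.

It remains to bound $\mathrm{fat}(t')$ for $t'=c_1t$. The levels of a $t'$-shattered set lie in $[0,1]$, which is covered by $\lceil2/t'\rceil$ intervals $[\tau-t'/2,\tau]$ with $0<\tau\le2$. Since $\tau+t'/2\ge(1+t'/4)\tau$, the points whose levels lie in one such interval are $(t'/4)$-shattered in the sense of Section 3.2. Hence

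$$\mathrm{fat}(t')\le\lceil2/t'\rceil\,\Delta(t'/4).$$

Altogether there are at most $A(\delta)\log_22n$ classes, with $A$ as claimed.

Finally, split a general cheap set into at most $k$ parts according to its serving candidates. Apply the above to each part with parameter $\delta/k$, and take the common refinement of the resulting partitions. Candidates that are $(\delta/k)$-twins on every part are $\delta$-twins on the union. □

## B Proof of Lemma 6.2

Let the parts be $\mathcal V_1,\dots,\mathcal V_r$. We may assume that each pair of parts is joined by an edge. Give the vertices binary codewords of length $L=O(\log n_0)$ at pairwise distance at least $L/4$. The greedy Gilbert–Varshamov construction does this in polynomial time.

The universe has two kinds of element:

- $L$ elements for each unordered pair of parts;
- an element $(i,j,j',t)$ for each ordered triple of distinct indices $i,j,j'$ and each $t\le L$.

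Thus $N\le r^3L$.

There is one set for each edge, and it contains the $L$ elements of its pair of parts. Suppose also that $v\in\mathcal V_i$ is either endpoint and the other endpoint lies in $\mathcal V_j$. For every $j'\notin\{i,j\}$ and every $t$, the set contains $(i,j,j',t)$ if bit $t$ of $v$ is 1, and $(i,j',j,t)$ if that bit is 0.

Suppose one edge is chosen for each pair of parts. Let $v,v'\in\mathcal V_i$ be the endpoints of the edges chosen for $\{i,j\}$ and $\{i,j'\}$. The element $(i,j,j',t)$ is missed exactly when bit $t$ of $v$ is 0 and bit $t$ of $v'$ is 1. So the edges of a clique cover the universe.

Now suppose there is no clique, and choose at most $k$ sets. If some pair of parts is not represented, its $L$ elements are missed. Otherwise there is exactly one edge per pair, and $v\ne v'$ for some $i,j,j'$. At each of the $L/4$ or more positions where these codewords differ, one of $(i,j,j',t)$ and $(i,j',j,t)$ is missed. In both cases at least $L/4\ge N/(4r^3)$ elements are missed. □
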